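# The arithmetic of the CoMirror algorithm: convergence rates on smooth problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best feasible iterate of the CoMirror algorithm on a fixed convex problem. We assume that the functional constraint is strongly convex, strictly feasible and active with a positive multiplier, that the solution lies in the relative interior of the simple constraint set, and that the data are smooth near the solution. The rate then depends on the arithmetic of a normalized Lagrange multiplier $\rho$. If $\rho$ is irrational with finite irrationality exponent $\mu$, the error after $n$ iterations is at most $n^{-\mu/(2\mu-2)+o(1)}$. This equals $n^{-1+o(1)}$ for almost every $\rho$. The exponent is sharp for every $\mu$, and for every rational $\rho$ there is a quadratic problem with error of exact order $n^{-1/2}$. Explicit nondegeneracy conditions give the exact order $1/n$.

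*Keywords:* Convex optimization; Mirror Descent; Switching subgradient method; Diophantine approximation

## 1. Introduction

We are concerned with the convex program

$$
(\mathrm P)\qquad f_*=\min\{f(x): g(x)\le 0,\ x\in X\},
$$

where $X\subseteq\mathbb R^N$ is compact and convex. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. Let $\omega$ be continuously differentiable near $X$ and $\alpha$-strongly convex on $X$, with Bregman distance $B_\omega$. The CoMirror method of Beck, Ben-Tal, Guttmann-Beck and Tetruashvili [2], which goes back to [11,12], takes a normalized mirror step for $f$ at feasible points and for $g$ at infeasible ones.

> **Box I. CoMirror**
>
> **Initialization:** $x_1\in X$, $h_1>0$, $\gamma>0$.
>
> **General step:** for $k=1,2,\ldots$, set $(\sigma_k,e_k)=(0,f'(x_k))$ if $g(x_k)\le0$, and $(\sigma_k,e_k)=(1,g'(x_k))$ otherwise. Compute
> $$x_{k+1}=\arg\min_{x\in X}\{t_k\langle e_k,x\rangle+B_\omega(x,x_k)\},\qquad t_k=\frac{\gamma^{\sigma_k}h_k}{\|e_k\|_*},\qquad h_k=\frac{h_1}{\sqrt k}.$$

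The method of [2, Section 2.2] is the case $\gamma=1$, $h_1=\sqrt{\Theta\alpha}$, where $\Theta=\max_{X\times X}B_\omega$. Its accuracy is measured by

$$
\varepsilon_n=\min\{f(x_k):k\le n,\ g(x_k)\le0\}-f_* .
$$

The estimates in [2] are of order $n^{-1/2}$. Switching methods reach the order $1/n$ when both $f$ and $g$ are strongly convex, using restarts [1] or stepsizes of order $1/k$ [5] tuned to the strong convexity parameter. For smooth convex data, Upadhyay, Moon and Hashemi [14] again obtain $n^{-1/2}$ and argue that this is inherent in switching. Accelerated primal-dual methods are faster on smooth problems with strongly convex constraints [10]. Our subject is the behavior of the method in Box I.

Each step has length of order $h_k$ and points across the surface $g=0$, so the iterates keep jumping over it. The error $\varepsilon_n$ records the best landing. How close to the surface do the iterates land? We have not found this question in the literature. For smooth problems the answer depends on the number

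$$
\rho=\frac{\lambda\|\nabla g(x^*)\|_*}{\lambda\|\nabla g(x^*)\|_*+\gamma\|\nabla f(x^*)\|_*},\tag{1.1}
$$

where $x^*$ is the solution and $\lambda$ its multiplier. The *irrationality exponent* $\mu$ of an irrational $\rho$ is the supremum of all $\mu'$ such that $|\rho-p/q|<q^{-\mu'}$ for infinitely many fractions $p/q$. It equals 2 for almost every $\rho$ [7] and for every algebraic irrational $\rho$ [13].

Assume that $g$ is strongly convex and strictly feasible, that $\lambda>0$, that $x^*$ lies in the relative interior of $X$, and that the data, including the norms of the gradients, are smooth near $x^*$. The objective need not be strongly convex. We prove the following.

- If $\rho$ is irrational and $\mu<\infty$, then $\varepsilon_n\le n^{-\mu/(2\mu-2)+o(1)}$ from every starting point. If $\mu<3$ and two explicit second-order quantities are nonzero, the order is exactly $1/n$, unless an iterate equals $x^*$ (Theorem 2.1).
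- If $X$ has nonempty interior, the choice $\gamma=\sqrt2$ gives $\varepsilon_n\le n^{-1+o(1)}$ on every such problem (Corollary 2.1).
- If $X$ has nonempty interior and the original method uses the Euclidean setting, then either feasible and infeasible iterates eventually alternate, or $\varepsilon_n=O(1/n)$ (Theorem 2.2).
- The exponent $\mu/(2\mu-2)$ is attained for every $\mu$, and the order $n^{-1/2}$ for every rational $\rho$, on quadratic problems (Theorem 3.1).

These statements are asymptotic, with constants that depend on the problem. They do not cover objectives with a kink at $x^*$, as is typical of total variation.

The closest earlier work known to us is outside optimization. Bettin, Molteni and Sanna [3] study greedily signed harmonic sums, a one-dimensional analogue of the case $\rho=1/2$, and find a dichotomy like that of Theorem 2.2. Our proofs reduce the method to a vector version of a leaky sigma-delta modulator. Locking at rational frequencies is well known for scalar modulators with a fixed leak [4] and for contracted rotations [9]. Equidistribution has been used in the error analysis of such modulators in [6]. Here the leak tends to zero, the frequency drifts, and the motion across the surface is coupled to the motion along it.

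## 2. Smooth constrained problems

We work under three assumptions.

- **(A1)** $f$ and $g$ are convex on $X$ with bounded subgradients, $g$ is strongly convex on $X$, and $\min_Xg<0$.
- **(A2)** $\min_Xf<f_*$, and the solution $x^*$ of (P) lies in the relative interior of $X$.
- **(A3)** Near $x^*$, the functions $f,g,\omega$ are $C^3$, the subgradients used are the gradients, and $\|\nabla f\|_*$, $\|\nabla g\|_*$ are $C^2$.

The last requirement is automatic for the Euclidean norm. For the $l_1$ norm it holds if each gradient has a unique entry of largest modulus at $x^*$.

Below, $c,C$ and all implied constants are positive and may depend on the problem, the method and $x_1$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. We often use $h_k-h_{k+1}=O(h_k^3)$ and $h_k/h_{k+1}=1+O(h_k^2)$.

By (A1)–(A2), $e_k\ne0$, $g(x^*)=0$, and $x^*$ minimizes $f+\lambda g$ over $X$ for some $\lambda>0$. Strong convexity and (A3) give $f+\lambda g-f_*\asymp\|x-x^*\|^2$ on $X$. Hence

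$$
f(x)-f_*\asymp |g(x)|+\|x-x^*\|^2\qquad\text{for feasible }x.\tag{2.1}
$$

### 2.1. The iteration near the solution

Let $E$ be the linear span of $X-x^*$, with inner product $(u,v)=\langle\nabla^2\omega(x^*)u,v\rangle$ and norm $|\cdot|$. For $e\in\mathbb R^N$, let $e^\sharp\in E$ represent the functional $\langle e,\cdot\rangle$ on $E$. Near $x^*$ we use the coordinates

$$
\xi=(\nabla\omega(x)-\nabla\omega(x^*))^\sharp=x-x^*+O(|x-x^*|^2)
$$

on $X$, and the $C^2$ vector fields

$$
U_0(\xi)=\frac{\nabla f(x)^\sharp}{\|\nabla f(x)\|_*},\qquad U_1(\xi)=\gamma\frac{\nabla g(x)^\sharp}{\|\nabla g(x)\|_*}.
$$

Let $\nu$ be the unit vector along $\nabla g(x^*)^\sharp$, and $P$ the orthogonal projection onto $\nu^\perp$. Since $\nabla f(x^*)^\sharp=-\lambda\nabla g(x^*)^\sharp$, there is $\kappa>0$ with $U_\sigma(0)=\kappa(\sigma-\rho)\nu$ for $\sigma=0,1$.

Let $A_\sigma$ be the derivative of $U_\sigma$ at $0$, and $S_\sigma=PA_\sigma|_{\nu^\perp}$. Differentiating the normalizing factor contributes only multiples of $\nu$. Therefore $S_0$ and $S_1$ are positive multiples of the Hessians of $f$ and $g$ compressed to $\nu^\perp$. They are symmetric, with $S_0\succeq0$ and $S_1\succ0$. Define

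$$
\begin{gathered}
A=(1-\rho)A_0+\rho A_1,\qquad S=(1-\rho)S_0+\rho S_1\succ 0,\\
w=\tfrac12\big((1-\rho)^2A_0-\rho^2A_1\big)\nu,\qquad \bar y=S^{-1}Pw,\qquad \beta=(\nu,w-A\bar y).
\end{gathered}\tag{2.2}
$$

Finally, let $\xi_k$ be the coordinates of $x_k$, and put $z_k=\xi_k/(\kappa h_k)$ and $s_k=(\nu,z_k)$.

**Lemma 2.1.** *The sequence $z_k$ is bounded, and runs of equal consecutive $\sigma_k$ have bounded length. For some $c_0>0$,*

$$
z_{k+1}=z_k+(\rho-\sigma_k)\nu-h_kA_{\sigma_k}z_k+O(h_k^2),\tag{2.3}
$$

$$
g(x_k)=c_0h_k\big(s_k+O(h_k)\big).\tag{2.4}
$$

*Moreover, $s_k$ is within $O(h_k)$ of $[\rho-1,0]$ if $\sigma_k=0$, and within $O(h_k)$ of $[0,\rho]$ if $\sigma_k=1$.*

**Proof.** Put $V_k=B_\omega(x^*,x_k)\asymp\|x_k-x^*\|^2$. The one-step inequality in the proof of [2, Lemma 2.2] is

$$
V_{k+1}\le V_k-t_k\langle e_k,x_k-x^*\rangle+\frac{t_k^2\|e_k\|_*^2}{2\alpha}.
$$

We have $\langle e_k,x_k-x^*\rangle\ge c\|x_k-x^*\|^2$, by (2.1) at feasible points and by strong convexity of $g$ at infeasible ones. Thus $V_{k+1}\le(1-ch_k)V_k+Ch_k^2$, and induction gives $V_k=O(h_k)$. The iterates therefore eventually lie in the relative interior of $X$, where

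$$
\xi_{k+1}=\xi_k-h_kU_{\sigma_k}(\xi_k).\tag{2.5}
$$

Write $\xi_k=d_k\nu+y_k$ with $y_k\perp\nu$. Since $|\xi_k|^2=O(h_k)$,

$$
g(x_k)=|\nabla g(x^*)^\sharp|\,d_k+O(h_k),\qquad d_{k+1}-d_k=\kappa h_k(\rho-\sigma_k+o(1)).
$$

Whenever $|d_k|>Ch_k$ with $C$ large, the next step reduces $|d_k|$ by at least $ch_k$. As $\sum h_k=\infty$, we get $d_k=O(h_k)$. The formula for $d_{k+1}-d_k$ then bounds the length of runs.

Projecting (2.5) gives $y_{k+1}=(I-h_kS_{\sigma_k})y_k+O(h_k^2)$. For large $k$ the linear factor is nonexpansive. It has norm at most $1-ch_k$ when $\sigma_k=1$, which occurs with bounded gaps. Hence $y_k=O(h_k)$.

Now (2.3) and (2.4) follow by Taylor expansion. If $\sigma_k=1$, then $s_k\ge-O(h_k)$ by (2.4). The last feasible index $j<k$ has $k-j=O(1)$ and $s_j\le O(h_j)$, so (2.3) gives $s_k\le\rho+O(h_k)$. The case $\sigma_k=0$ is symmetric. □

Summing (2.3) shows that $\rho$ is the limiting frequency of infeasible iterates. By (2.1), large feasible iterates satisfy

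$$
c\,h_k^2|Pz_k|^2\le f(x_k)-f_*\le Ch_k(|s_k|+h_k).\tag{2.6}
$$

In particular $\varepsilon_n=O(n^{-1/2})$. To improve this we need $s_k$ to be small and negative. We first remove the dependence of the linear term in (2.3) on $\sigma_k$.

**Lemma 2.2.** *Put $\theta_k=\rho+\beta h_k$. There is a polynomial map $\Gamma:E\to E$ such that the scalars $\psi_k$ and vectors $\eta_k\perp\nu$ defined by*

$$
\psi_k\nu+\eta_k=z_k+h_k\Gamma(z_k)-(\rho-\tfrac12)\nu-\bar y
$$

*satisfy $|\psi_k|\le\frac12+O(h_k)$ and*

$$
\psi_{k+1}=\psi_k+\theta_k-\sigma_k-h_k\big(\nu,A(\psi_k\nu+\eta_k)\big)+O(h_k^2),\tag{2.7}
$$

$$
\eta_{k+1}=(I-h_kS)\eta_k-h_k\psi_kPA\nu+O(h_k^2).\tag{2.8}
$$

**Proof.** Let $r_k=\rho-\sigma_k$. Since $\sigma_k\in\{0,1\}$, we have $r_k^2=\rho(1-\rho)+(2\rho-1)r_k$. For $y\perp\nu$, put

$$
\Phi(s\nu+y)=sy+\tfrac12s(s+1-2\rho)\nu.
$$

Using $z_{k+1}=z_k+r_k\nu+O(h_k)$, we obtain

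$$
r_kz_k=\Phi(z_{k+1})-\Phi(z_k)-\tfrac12\rho(1-\rho)\nu+O(h_k).
$$

Substitute this and $A_{\sigma_k}=A-r_k(A_1-A_0)$ into (2.3). With $\Gamma=-(A_1-A_0)\Phi$, the vector $\tilde z_k=z_k+h_k\Gamma(z_k)$ satisfies

$$
\tilde z_{k+1}=\tilde z_k+r_k\nu-h_k\big(A\tilde z_k+\tfrac12\rho(1-\rho)(A_1-A_0)\nu\big)+O(h_k^2).
$$

By (2.2),

$$
(\rho-\tfrac12)A\nu+\tfrac12\rho(1-\rho)(A_1-A_0)\nu=-w,\qquad w-A\bar y=\beta\nu.
$$

The components along $\nu$ and $\nu^\perp$ give (2.7) and (2.8). The bound on $\psi_k$ follows from Lemma 2.1. □

Modulo 1, the switching variable disappears from (2.7). What remains is a rotation by $\theta_k$ with a feedback of size $h_k$.

### 2.2. Irrational frequencies

Let $\operatorname{saw}(t)$ be the representative of $t$ modulo 1 in $[-\frac12,\frac12)$. For a reduced fraction $p/q$, define

$$
M(p/q)=\sup_t\max_{l\le q}\Big|\sum_{j=0}^{l-1}\operatorname{saw}(t+jp/q)\Big|\ \ge\tfrac12 .
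$$

The complete sum, with $l=q$, has modulus at most $\frac12$.

We recall that the convergents $p_i/q_i$ of an irrational $\theta$ satisfy $1/(2q_{i+1})<|q_i\theta-p_i|<1/q_{i+1}$ and $q_{i+2}\ge2q_i$ [7]. The next lemma is a form of the classical estimates of Koksma and Ostrowski; see [8, Chapter 2].

**Lemma 2.3.** *Let $p/q$ be reduced.*

*(a) Suppose that, for $0\le j<q$, $|a_j|\le\frac12+\Delta$ and $a_j$ is within $\Delta$ of $t+jp/q$ modulo 1. Then*

$$
\sum_{j<q}|a_j-\operatorname{saw}(t+jp/q)|=O(1+q\Delta).
$$

*(b) If $p/q=p_m/q_m$ is a convergent of some number and $m\ge1$, then*

$$
M(p/q)=O\big(\ln(2q)\max_{i<m}q_{i+1}/q_i\big).
$$

**Proof.** (a) Every term is at most $1+\Delta$. It is at most $\Delta$ unless $|\operatorname{saw}(t+jp/q)|\ge\frac12-2\Delta$, which happens for at most $1+4q\Delta$ indices.

(b) We have $|p/q-p_i/q_i|\le q_i^{-2}$. By (a) with $\Delta=1/q_i$, any $q_i$ consecutive terms $\operatorname{saw}(t+jp/q)$ have sum $O(1)$. Write $l<q$ greedily as a sum of the $q_i$. Each $q_i$ is used at most $q_{i+1}/q_i$ times, and $m=O(\ln 2q)$. □

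The main estimate describes the iterates when $\theta_n$ is close to a fraction.

**Lemma 2.4.** *There are constants $C,K$ with the following property. Let $n\to\infty$ along a sequence, each $n$ having a reduced fraction $p/q$. Put $h=h_n$, $\ell=h^{-1}\ln^2n$, $M=M(p/q)$ and $\delta=q\theta_n-p$. Suppose that*

$$
|\delta|\le2/q,\qquad qh(M+\ln^2n)\to0.\tag{2.9}
$$

*Then the following hold for large $n$.*

*(a) $|\eta_k|\le C/q$ for $n+\ell/2\le k\le n+\ell$.*

*(b) If also $|\delta|\ge Kh$ and $\delta\to0$, then some feasible $x_k$ with $n\le k\le n+\ell$ satisfies $f(x_k)-f_*\le Ch|\delta|$.*

**Proof.** For $n\le k\le n+2\ell$ we have $h_k=h+O(h^2\ln^2n)$. We may therefore replace $h_k,\theta_k$ by $h,\theta_n$ in (2.7)–(2.8), with an error $o(h/q)$ per step.

(a) Fix $k\in[n,n+\ell]$ and put

$$
R=|\eta_k|,\qquad \Sigma_l=\sum_{j<l}\psi_{k+j},\qquad \Sigma=\max_{l\le q}|\Sigma_l|.
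$$

Solving (2.8) and summing by parts gives, for $l\le q$,

$$
\eta_{k+l}=(I-hS)^l\eta_k-h\Sigma_lPA\nu+O(qh^2\Sigma)+o(h).\tag{2.10}
$$

In particular $|\eta_{k+l}|\le R+O(h\Sigma)+o(h)$. Summing (2.7) then gives

$$
\psi_{k+l}\equiv\psi_k+l\theta_n+O\big(h|\Sigma_l|+qhR+qh^2\Sigma\big)+o(h)\pmod 1.\tag{2.11}
$$

Thus Lemma 2.3(a) applies to $\psi_k,\ldots,\psi_{k+q-1}$ with $\Delta=O(1/q+h\Sigma+qhR)$, and

$$
\Sigma\le M+O(1+qh\Sigma+q^2hR),\qquad |\Sigma_q|=O(1+qh\Sigma+q^2hR).
$$

Since $qh\to0$, the first inequality gives $\Sigma=O(M+q^2hR)$. Since $qhM\to0$, it follows that

$$
qh\Sigma+|\Sigma_q|=O(1+q^2hR).\tag{2.12}
$$

Now (2.10) with $l=q$ yields

$$
|\eta_{k+q}|\le(1-cqh)R+O(h+q^2h^2R)\le(1-cqh/2)R+O(h).
$$

The sequence $\eta_k$ is bounded. Iterating along each residue class modulo $q$ for about $\ell/2$ steps gives $|\eta_k|=O(e^{-c\ln^2n}+1/q)$. This proves (a).

(b) On the range in (a) we have $R=O(1/q)$. Hence $\Delta=O(1/q)$, and (2.11)–(2.12) give

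$$
\psi_{k+q}\equiv\psi_k+\delta+O(h)\pmod1.
$$

If $K$ is large, each block of $q$ iterations moves $\psi_k$ in the direction of $\delta$ by an amount between $|\delta|/2$ and $3|\delta|/2$.

The $q$ points of the first block after $n+\ell/2$ leave gaps of size $O(1/q)$ on the circle. So one of them has to travel only $O(1/q)$ in this direction to reach $\frac12-\rho-2|\delta|$. After $O(q+1/|\delta|)=o(\ell)$ iterations it comes within $3|\delta|/4$ of that point.

At this index $s_k\in[-3|\delta|,-|\delta|]$ modulo 1. Because $\delta\to0$, Lemma 2.1 shows that $s_k$ itself lies in this interval. The iterate is feasible by (2.4), and (2.6) completes the proof. □

**Theorem 2.1.** *Assume (A1)–(A3). Let $\rho$ be irrational with irrationality exponent $\mu$, and let $\beta,\bar y$ be given by (2.2). For every starting point:*

*(a) if $\mu<\infty$, then $\varepsilon_n\le n^{-\frac{\mu}{2\mu-2}+o(1)}$;*

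*(b) if $\mu<3$ and $\beta\ne0$, then $\varepsilon_n=O(1/n)$;*

*(c) if $\bar y\ne0$ and no iterate equals $x^*$, then $\varepsilon_n\ge c/n$.*

**Proof.** Write $h=h_n$. For (a) and (b), fix $0<\tau<1/(\mu-1)$. Then

$$
|j\rho-i|\ge c\,j^{-1/\tau}\qquad\text{for all integers }j\ge1\text{ and }i.\tag{2.13}
$$

(b) Take $\tau>\frac12$. Let $J$ be the interval with endpoints $\theta_n,\theta_{2n}$, so that $|J|\asymp h$. Choose an irrational $\theta$ in the middle third of $J$, and let $p/q=p_m/q_m$ be its first convergent in $J$. For large $n$ we have $m\ge1$, and $q\to\infty$ because $p/q\to\rho$. For $i<m$,

$$
ch\le|\theta-p_i/q_i|\le\frac1{q_iq_{i+1}}.
$$

As $|\theta-\rho|=O(h)$, this gives $|q_i\rho-p_i|=O(1/q_{i+1})$. By (2.13), $q_i\ge cq_{i+1}^\tau$.

Lemma 2.3(b) now gives $M(p/q)=O(q^{1-\tau}\ln2q)$, and the case $i=m-1$ gives $q^{1+\tau}=O(1/h)$. Therefore

$$
qh(M+\ln^2n)=O\big(h^{1-\frac{2-\tau}{1+\tau}}\ln^2n\big)\to0.
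$$

As $k$ runs from $n$ to $2n$, the number $q\theta_k-p$ traverses an interval that contains $0$ and has length $\asymp qh$, in steps of size $o(h)$. Hence some $n'\in[n,2n]$ has $Kh\le|q\theta_{n'}-p|\le2Kh$. Lemma 2.4(b) at $n'$ gives $\varepsilon_{3n}=O(h^2)$.

(a) In view of (b), we may assume that $\beta=0$ or $\mu\ge3$. Fix $0<\tau'<\tau$, and let $p/q$ be the last convergent of $\rho$ with $q\le h^{-\tau'}$. Then

$$
ch^{\tau'/\tau}\le|q\rho-p|\le h^{\tau'}.
$$

Again (2.13) gives $q_i\ge cq_{i+1}^\tau$ and $M=O(q^{1-\tau}\ln2q)$. Since $\tau'(2-\tau)<1$, the second condition in (2.9) holds.

If $\beta=0$, then $\delta=q\rho-p$ satisfies all the hypotheses of Lemma 2.4(b). If $\beta\neq0$, then $\mu\ge3$ and $\tau'<\frac12$. In this case $q\theta_n-p$ and $q\theta_{2n}-p$ have modulus at most $h^{\tau'}+O(qh)\le2h^{\tau'}$. They differ by an amount $\asymp qh$, so one of them has modulus at least $Kh$, and the lemma applies at $n$ or at $2n$.

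In both cases $\varepsilon_{3n}=O(h^{1+\tau'})$. Since $\tau'$ can be arbitrarily close to $1/(\mu-1)$, part (a) follows.

(c) A fixed convergent $p/q$ of $\rho$ satisfies (2.9) for all large $n$. Lemma 2.4(a) gives $\limsup|\eta_k|\le C/q$, with $C$ independent of $q$. Thus $\eta_k\to0$, that is, $Pz_k\to\bar y$. By (2.6), every large feasible iterate has error at least $c/k$. The finitely many other feasible iterates have positive error by (2.1). □

The condition $\bar y\ne0$ says that $\nu$ is not an eigenvector of $(1-\rho)^2A_0-\rho^2A_1$.

When $X$ has nonempty interior, $\nabla f(x^*)=-\lambda\nabla g(x^*)$, and (1.1) becomes $\rho=1/(1+\gamma)$. The frequency is then the same for all problems and can be chosen in advance.

**Corollary 2.1.** *Assume (A1)–(A3), and let $X$ have nonempty interior. With $\gamma=\sqrt2$, the method satisfies $\varepsilon_n\le n^{-1+o(1)}$ from every starting point.*

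The corollary also applies to a lower-dimensional $X$ if the problem is posed in its affine hull and (A3) holds for the resulting dual norm. On the simplex with the $l_1$ norm, this means normalizing a gradient by half the difference between its largest and smallest entries.

### 2.3. The Euclidean method with an interior solution ($\rho=1/2$)

With $\gamma=1$ and an interior solution, the frequency is $\frac12$ and Theorem 2.1 does not apply. In the Euclidean setting this case admits a dichotomy.

**Theorem 2.2.** *Assume (A1)–(A3). Let $X$ have nonempty interior, and let $\|\cdot\|=\|\cdot\|_2$, $\omega=\frac12\|\cdot\|_2^2$ and $\gamma=1$. Then one of the following holds.*

*(a) The sequence $\sigma_k$ eventually alternates, and the feasible iterates satisfy*

$$
f(x_k)-f_*=\tfrac12\|\nabla f(x^*)\|_2\,h_k+O(h_k^2).
$$

*(b) $\varepsilon_n=O(1/n)$.*

**Proof.** Here $\kappa=2$ and $\xi_k=x_k-x^*=d_k\nu+y_k$. The $U_\sigma$ are unit vector fields, so each $A_\sigma$ maps into $\nu^\perp$.

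Call $j$ a *repetition* if $\sigma_{j-1}=\sigma_j$. At a repetition, Lemma 2.1 forces $s_j=O(h_j)$. If $\sigma_j=1$, it also forces $\sigma_{j-2}=0$ and $s_{j-2}=O(h_j)$. By (2.6), every large repetition $j$ therefore gives $\varepsilon_j=O(1/j)$.

Suppose that $\sigma_j,\ldots,\sigma_k$ alternate, with $j$ large. Put

$$
D_i=d_i+d_{i+1},\qquad \pi_i=PU_{\sigma_i}(\xi_i)=O(h_i),\qquad R_i=A_{\sigma_i}z_i+A_{\sigma_{i+1}}z_{i+1}.
$$

We claim that

$$
D_k=D_j+O(h_j^2),\tag{2.14}
$$

uniformly in $k$.

By (2.3), within the alternating stretch $z_{i+2}-z_i=-h_iR_i+O(h_i^2)$. Hence $R_{i+1}=(I-h_iS_{\sigma_i})R_i+O(h_i^2)$, and

$$
|R_{i+2}|\le(1-ch_i)|R_i|+Ch_i^2.
$$

Multiplying by $h_i^2$ and telescoping gives $\sum_{i=j}^kh_i^3|R_i|=O(h_j^2)$. Here the last few terms are bounded directly, and we used $\sum_{i\ge j}h_i^4=O(h_j^2)$.

Next, $\pi_i+\pi_{i+1}=2h_iR_i+O(h_i^2)$ and $d_{i+1}-d_i=(1-2\sigma_i)h_i\sqrt{1-|\pi_i|^2}$. Therefore, for $j\le i<k$,

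$$
D_{i+1}-D_i=(1-2\sigma_i)(h_i-h_{i+1})+O(h_i^3|R_i|+h_i^4).
$$

The main terms alternate in sign and decrease in modulus, so their sum is $O(h_j^3)$. This proves (2.14).

For all large $i$ we have $D_i=2d_i+(1-2\sigma_i)h_i+O(h_i^3)$. Thus $|D_i|\le h_i+O(h_i^2)$ by Lemma 2.1, while $|D_j|=h_j+O(h_j^2)$ at a repetition. If the stretch starts at a repetition, (2.14) gives $h_j-h_k=O(h_j^2)$, so $k-j=O(\sqrt j)$.

If there are infinitely many repetitions, their gaps are thus $O(\sqrt j)$, and (b) follows. Otherwise we let $k\to\infty$ in (2.14) and obtain $D_j=O(h_j^2)$. Then $d_j=-h_j/2+O(h_j^2)$ at feasible iterates, which gives (a). □

## 3. Application to quadratic problems

We now show that the rates of Theorem 2.1 are attained by the original method. Let $X=[-\frac18,\frac18]^2\times\{0\}\subset\mathbb R^3$, with the Euclidean setting, $\gamma=1$ and $h_1=\sqrt{\Theta\alpha}=\frac14$. For $0<|b|<1$, define the convex quadratic

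$$
\varphi_b(x)=bx^{(1)}+\sqrt{1-b^2}\,x^{(3)}+\frac12\Big(bx^{(1)}-x^{(2)}-\frac{b^2x^{(3)}}{\sqrt{1-b^2}}\Big)^2+\frac12\big(x^{(2)}\big)^2 .
$$

The gradient of the linear part is a unit vector orthogonal to the gradient of the quadratic part. Hence $1\le\|\nabla\varphi_b(x)\|_2=1+O(\|x\|^2)$.

Fix $\rho\in(0,1)$ and put $a=\rho(1-\rho)$. In both examples $g=\varphi_{1-\rho}$, and $f$ has the same linear part as $\varphi_{-\rho}$. Then (A1)–(A3) hold with $x^*=0$, $\lambda=\rho/(1-\rho)$, $\kappa=1$ and $\nu=(1,0)$, and the frequency (1.1) is $\rho$. The matrix $A_\sigma$ associated with $\varphi_b$ is

$$
\begin{pmatrix}b^2&-b\\-b&2\end{pmatrix}.
$$

We start anywhere in $X$ with $x^{(2)}>0$. This coordinate stays positive, so no iterate equals $x^*$. To see this, consider a step for $\varphi_b$ and put $t=-bx^{(1)}$. At a feasible point $x^{(1)}\le0$ and $b=-\rho$, so $t\le0$. At an infeasible point with $t>0$ we have $t<t^2+\frac32(x^{(2)})^2$, so $t\le x^{(2)}$. In both cases $\partial_2\varphi_b=2x^{(2)}+t\le3x^{(2)}$, and the step leaves at least a quarter of $x^{(2)}$. A step for a linear $f$ as above does not change $x^{(2)}$.

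### 3.1. Example I

Let $f$ be the linear part of $\varphi_{-\rho}$. Then $A_0=0$, and (2.2) gives $\bar y=(0,a/4)$ and $\beta=-a^2/4$. By Theorem 2.1, $\varepsilon_n\asymp1/n$ for every irrational $\rho$ with $\mu<3$.

### 3.2. Example II

Let $f=\varphi_{-\rho}$. Now $A=\operatorname{diag}(a,2)$, $\bar y=(0,a/4)$ and $\beta=0$. Equation (2.8) gives $\eta_k=O(h_k)$ for every $\rho$. By (2.6),

$$
f(x_k)-f_*\ge c/k\qquad\text{for all feasible }x_k.\tag{3.1}
$$

In this example the feedback locks the iterates into a periodic pattern that stays away from the surface $g=0$.

**Lemma 3.1.** *Let $m\to\infty$ and $n\ge2m$, with reduced fractions $r=p/q\in(0,1)$ such that*

$$
qh_mM(r)\to0,\qquad q|\rho-r|/h_n\to0.
$$

*For large $m$, every feasible $x_k$ with $2m\le k\le n$ satisfies $f(x_k)-f_*\ge ch_k/q$.*

**Proof.** Since $g$ is quadratic, there is a polynomial $Q$ with

$$
\frac{g(x_k)}{(1-\rho)h_k}=\psi_k+\rho-\tfrac12-h_kQ(z_k).
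$$

Put $u_k=\psi_k+\rho-\frac12-h_kQ(\bar y)$. As $z_k-\bar y=u_k\nu+O(h_k)$, we obtain

$$
\frac{g(x_k)}{(1-\rho)h_k}=u_k(1+O(h_k))+O(h_k^2).\tag{3.2}
$$

By (2.7),

$$
u_{k+1}=u_k+\rho-\sigma_k-ah_k(u_k-\rho+\tfrac12)+O(h_k^2).\tag{3.3}
$$

Let $\mathcal V$ be the set of odd multiples of $1/(2q)$ in $(r-1,r)$. The map $Tv=v+r-1_{\{v>0\}}$ permutes $\mathcal V$ cyclically, and $v-r+\frac12$ sums to zero over $\mathcal V$. So there is a function $W$ on $\mathcal V$ with

$$
W(Tv)-W(v)=v-r+\tfrac12,\qquad |W|\le M(r).
$$

Given $j\ge m$ and $v_j\in\mathcal V$, put $v_{k+1}=Tv_k$ and $b_k=u_k-v_k+ah_kW(v_k)$. Note that $b_k=u_k-v_k+o(1/q)$. Call $k\le n$ a *disagreement* if $\sigma_k\ne1_{\{v_k>0\}}$. Before the first disagreement, (3.3) gives

$$
b_{k+1}=(1-ah_k)b_k+O(M(r)h_k^2+|\rho-r|)=(1-ah_k)b_k+o(h_k/q).
$$

Hence, up to and including that disagreement,

$$
b_k=\Pi_kb_j+(1-\Pi_k)\,o(1/q),\qquad \Pi_k=\prod_{i=j}^{k-1}(1-ah_i).\tag{3.4}
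$$

Start at $j=m$ with a point of $\mathcal V$ nearest to $u_m$. By Lemma 2.1, $|b_m|\le(\frac12+o(1))/q$. By (3.2) and (3.4), a first disagreement $k$ requires $|v_k|=1/(2q)$, $u_k=o(1/q)$ and $\Pi_k=1-o(1)$. In particular $k-m=o(1/h_m)$.

If it occurs, rename this index $j$ and restart with $v_j$ replaced by $-v_j$. We claim that there is no further disagreement. By symmetry, suppose that $\sigma_j=0$. Then

$$
v_j=-\frac1{2q},\qquad u_j\le Ch_j^2,\qquad b_j=\frac{\frac12+o(1)}q.
$$

By (3.4), a next disagreement $k$ requires $v_k=v_j$, $\sigma_k=1$ and $\Pi_k=1-o(1)$. Thus $k-j=o(1/h_j)$ is a positive multiple of $q$, and $1-\Pi_k\ge(1-o(1))aqh_j$. It follows that

$$
u_k-u_j=b_k-b_j+a(h_j-h_k)W(v_j)\le-\big(\tfrac a2-o(1)\big)h_j.
$$

By (3.2), $x_k$ is then feasible, which contradicts $\sigma_k=1$.

Thus (3.4) holds up to time $n$ for some $j=m+o(1/h_m)$. For $k\ge2m$ we have $\Pi_k=o(1)$, so $|u_k|\ge(\frac12-o(1))/q$. Now apply (3.2) and (2.1). □

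**Theorem 3.1.** *Consider the problem of Example II, started at any point of $X$ with $x^{(2)}>0$.*

*(a) If $\rho\in(0,1)$ is rational, then $\varepsilon_n\asymp n^{-1/2}$.*

*(b) For every $\mu\in[2,\infty)$ there is $\rho\in(0,1)$ with irrationality exponent $\mu$ for which*

$$
\liminf_{n\to\infty}\frac{\ln(1/\varepsilon_n)}{\ln n}=\frac{\mu}{2\mu-2}.
$$

**Proof.** (a) Apply Lemma 3.1 with $r=\rho$ and $m=\lfloor n/2\rfloor$. Every large feasible iterate has error at least $ch_k$. Together with (3.1) and the upper bound in (2.6), this proves the claim.

(b) Theorem 2.1(a) shows that the lower limit is at least $\mu/(2\mu-2)$. For $\mu=2$, equality follows from (3.1).

For $\mu>2$, define $\rho$ by its continued fraction. Let all partial quotients equal 1, except that $a_{i+1}=\lceil q_i^{\mu-2}\rceil$ on an infinite set of indices $i$. Take this set so sparse that, at each of its indices, all earlier partial quotients are at most $\ln q_i$. The irrationality exponent of $\rho$ is

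$$
2+\limsup_{i\to\infty}\frac{\ln a_{i+1}}{\ln q_i}=\mu.
$$

The selected convergents $r=p/q$ satisfy $|\rho-r|\le q^{-\mu}$, and $M(r)=O(\ln^2q)$ by Lemma 2.3(b).

Fix $2<\mu'<\mu$, and put $m=\lceil q^{\mu'}\rceil$ and $n=\lceil q^{2\mu'-2}\rceil$. The hypotheses of Lemma 3.1 hold as $q\to\infty$. Using (3.1) for $k<2m$ and the lemma for $2m\le k\le n$, we obtain

$$
\varepsilon_n\ge c\min\{1/m,\ h_n/q\}\asymp q^{-\mu'}\asymp n^{-\mu'/(2\mu'-2)}.
$$

Letting $\mu'\uparrow\mu$ completes the proof. □

## References

[1] A. Bayandina, P. Dvurechensky, A. Gasnikov, F. Stonyakin, A. Titov, Mirror descent and convex optimization problems with non-smooth inequality constraints, arXiv:1710.06612.

[2] A. Beck, A. Ben-Tal, N. Guttmann-Beck, L. Tetruashvili, The CoMirror algorithm for solving nonsmooth constrained convex problems, Oper. Res. Lett. 38 (2010) 493–498.

[3] S. Bettin, G. Molteni, C. Sanna, Greedy approximations by signed harmonic sums and the Thue–Morse sequence, arXiv:1805.00075.

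[4] O. Feely, L.O. Chua, The effect of integrator leak in Σ–Δ modulation, Memorandum UCB/ERL M90/116, University of California, Berkeley, 1990.

[5] B. Grimmer, D. Li, Some primal-dual theory for subgradient methods for strongly convex optimization, arXiv:2305.17323.

[6] C.S. Güntürk, Approximating a bandlimited function using very coarsely quantized data: improved error estimates in sigma-delta modulation, J. Amer. Math. Soc. 17 (2004) 229–242.

[7] A.Ya. Khinchin, Continued Fractions, University of Chicago Press, 1964.

[8] L. Kuipers, H. Niederreiter, Uniform Distribution of Sequences, Wiley, New York, 1974.

[9] M. Laurent, A. Nogueira, Rotation number of interval contracted rotations, arXiv:1704.05130.

[10] Z. Lin, Q. Deng, Faster accelerated first-order methods for convex optimization with strongly convex function constraints, arXiv:2212.11143.

[11] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

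[12] B.T. Polyak, A general method for solving extremal problems, Sov. Math. Dokl. 8 (1967) 593–597.

[13] K.F. Roth, Rational approximations to algebraic numbers, Mathematika 2 (1955) 1–20.

[14] A. Upadhyay, S.B. Moon, A. Hashemi, Optimization via first-order switching methods: skew-symmetric dynamics and optimistic discretization, arXiv:2505.09146.
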